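# The Cost of Value Gradients from a Black-Box Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-Gradient UCT (VG-UCT) improves the actions in a search tree by gradient ascent. With a black-box simulator, its gradients cost order $T^2m$ calls per trajectory, for horizon $T$ and action dimension $m$. We study how far this cost can be reduced when the dynamics are non-expansive, finite differences are exact, and the state dimension is unrestricted. For small root-mean-square error $\varepsilon$ on the Lipschitz scale, the optimal cost is $\Theta(Tm\min\{T,\varepsilon^{-2}\})$. If the gradient of every action must be $\varepsilon$-accurate, no deterministic method improves on order $T^2m$. Randomized methods do, and their optimal cost is
$$\Theta\Big(T\Big(\frac{m}{\varepsilon^2}+\frac{\log T}{\varepsilon^6}\Big)\Big)$$
once $T$ exceeds a large fixed power of $1/\varepsilon$. The lower bounds hold for time-varying linear simulators, against adaptive algorithms that may query arbitrary states.

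## 1 Introduction

Gradients let a planner refine continuous actions beyond the resolution of its search tree. Backpropagation gives the gradients of all actions on a trajectory in one backward pass, but it needs transposed Jacobians of the dynamics. A simulator that can only be stepped forward does not supply them.

Lee et al. (2020) meet this difficulty in VG-UCT and describe two remedies. The first estimates every Jacobian, at a cost that grows with the state dimension. The second, which they adopt, perturbs each action coordinate and replays the rest of the trajectory with the same noise. Its cost is independent of the state dimension but quadratic in the horizon. It is natural to ask whether any method avoids both costs.

In this paper, we answer this question for non-expansive dynamics, treating finite differences as exact directional derivatives. The table gives the optimal number of calls in the worst case over the state dimension, for small $\varepsilon$ and $T\ge24$.

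| Error at most $\varepsilon$ | Deterministic | Randomized |
|---|---|---|
| in root mean square over the steps | $\Theta(Tm\min\{T,\varepsilon^{-2}\})$ | $\Theta(Tm\min\{T,\varepsilon^{-2}\})$ |
| at every step | $\Theta(T^2m)$ | $\Theta\big(T(m\varepsilon^{-2}+\varepsilon^{-6}\log T)\big)$ for $T\ge\varepsilon^{-1000}$ |

The main result is the lower bound in the last entry. It shows that a cost of $\varepsilon^{-6}$ per step is unavoidable for a noiseless linear problem, even with scalar actions. The matching upper bound holds for every horizon. We have not optimized the exponent $1000$.

## 2 Background

### Notations and Basic Formulation

Fix a trajectory of $s_{t+1}=\rho(s_t,a_t,\xi_t)$, together with its noises, where $s_t\in\mathbb R^n$ and $a_t\in\mathbb R^m$. Let $A_t$ and $B_t$ be the Jacobians of step $t$ with respect to the state and the action. We first consider a terminal reward with gradient $c$. Norms are Euclidean or spectral unless marked otherwise.

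An *instance* consists of $A_{0:T-1}$, $B_{0:T-1}$ and $c$, each of norm at most one. Its *value gradients* $g_{0:T-1}$ are defined by
$$\lambda_T=c,\qquad \lambda_t=A_t^\top\lambda_{t+1},\qquad g_t=B_t^\top\lambda_{t+1}.\tag{1}$$
This is the recursion in Eq. (7–8) of Lee et al. (2020), with later actions held fixed as in VG-UCT.

A *call at step $t$* submits any $(x,u)$ and returns $A_tx+B_tu$. A *terminal call* submits any $x$ and returns $\langle c,x\rangle$. These are the limits of finite differences of a differentiable simulator. For a time-varying linear simulator they are exactly its outputs. Computation between calls is free.

An estimate $\hat g$ is *$\varepsilon$-accurate in mean square* if $\frac1T\sum_t\|\hat g_t-g_t\|^2\le\varepsilon^2$. It is *uniformly $\varepsilon$-accurate* if $\max_t\|\hat g_t-g_t\|\le\varepsilon$. A randomized algorithm must be accurate with probability at least $2/3$ on every instance of every dimension $n$. Its cost is its maximum number of calls.

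**Remark.** *Running rewards change only constants. Suppose that $\|A_t\|\le1$, $\|B_t\|\le L_a$, and the reward at every step is $L_r$-Lipschitz. These are pathwise counterparts of the assumptions in Theorem 1 of Lee et al. (2020), with $L_s\le1$. Our bounds then hold with errors measured in units of $L_aL_rT$, up to constant factors in $\varepsilon$ and $T$ (Appendix A).*

### Finite Differences in VG-UCT

A *rollout* from time $t$ passes a vector $x$ through steps $t,\dots,T-1$ and makes a terminal call. It returns $\langle\lambda_t,x\rangle$. Rolling out the columns of $B_t$ gives $g_t$ exactly in $O(Tm)$ calls. Doing so for all $t$ is Eq. (12) of Lee et al. (2020), and costs $\Theta(T^2m)$.

### Other Related Work

The closest algorithms approximate real-time recurrent learning by propagating a few tangent vectors. Tallec and Ollivier (2018) use an unbiased rank-one compression. Benzing et al. (2019) find the minimum-variance unbiased compression for one step within a Kronecker-sum format. Their optimality result concerns that class of methods, whereas our lower bounds concern all algorithms. Low-rank propagation also appears in data assimilation (Verlaan and Heemink 1997).

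Forward gradients (Baydin et al. 2022) use random directions in the space of all actions. With $k$ Gaussian directions, the total expected squared error is $(Tm+1)\sum_t\|g_t\|^2/k$. This gives no worst-case saving here.

Boullé et al. (2024) prove limits on recovering a single matrix without its transpose. We know of no earlier tight bounds for a trajectory in which each step is charged separately.

We borrow several tools. Algorithm 1 uses the shrinkage rule of Frequent Directions (Liberty 2013). Algorithm 2 uses noisy binary search (Karp and Kleinberg 2007; Gretta and Price 2023) and the classical potential argument for Kaczmarz and perceptron updates. The lower bounds use rotation invariance, as is standard for matrix-vector queries (Sun et al. 2019), and isometric dilation (Sz.-Nagy and Foias 1970). Lemma 3 is in the spirit of the Gaussian approximation of Wishart matrices (Bubeck et al. 2016).

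## 3 Value Gradients from Forward Calls

In this section, we give one algorithm for each notion of accuracy. Neither call count depends on $n$.

### Mean-Square Accuracy

The exact method carries up to $Tm$ perturbations through each step. Algorithm 1 carries only $k$ and records how it combined them. It then runs the recorded combinations backward, which needs no simulator.

> **Algorithm 1** Compressed finite differences
>
> 1. Set $X_0=0\in\mathbb R^{n\times k}$.
> 2. For $t=0,\dots,T-1$:
>    - Obtain $Y_t=[A_tX_t,\ B_t]$ with $k+m$ calls.
>    - Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ and $v_1,v_2,\dots$ be the eigenvalues and orthonormal eigenvectors of $Y_t^\top Y_t$. Set $\delta_t=\sigma_{k+1}^2$.
>    - Let $R_t$ have columns $\sqrt{1-\delta_t/\sigma_i^2}\,v_i$ for $i\le k$, with a zero column if $\sigma_i=0$. Set $X_{t+1}=Y_tR_t$.
> 3. Obtain $\hat z_T=X_T^\top c$ with $k$ calls.
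> 4. For $t=T-1,\dots,0$, set $(\hat z_t,\hat g_t)=R_t\hat z_{t+1}\in\mathbb R^k\times\mathbb R^m$.

**Theorem 1.** *On every instance, Algorithm 1 makes $T(k+m)+k$ calls and satisfies*
$$\frac1T\sum_t\|\hat g_t-g_t\|^2\le\frac{m}{k+1}.$$

*Proof.* Let $z_t=X_t^\top\lambda_t$ and $y=Y_t^\top\lambda_{t+1}=(z_t,g_t)$, so that $z_{t+1}=R_t^\top y$. With $S=(I-R_tR_t^\top)^{1/2}$,
$$(z_t-\hat z_t,\ g_t-\hat g_t)=S(Sy)+R_t(z_{t+1}-\hat z_{t+1}).$$
The matrix $[S,R_t]$ has orthonormal rows, and so has norm one. The nonzero eigenvalues of $Y_tS^2Y_t^\top$ are among the numbers $\min\{\sigma_i^2,\delta_t\}$, so $\|Sy\|^2\le\delta_t$. Hence
$$\|z_t-\hat z_t\|^2+\|g_t-\hat g_t\|^2\le\delta_t+\|z_{t+1}-\hat z_{t+1}\|^2.$$
Since $\hat z_T=z_T$, the total squared error is at most $\sum_t\delta_t$. Finally,
$$\|X_{t+1}\|_F^2\le\|Y_t\|_F^2-(k+1)\delta_t\le\|X_t\|_F^2+m-(k+1)\delta_t.$$
Summing over $t$ gives $\sum_t\delta_t\le Tm/(k+1)$. □

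**Complexity** Taking $k=\lceil m/\varepsilon^2\rceil$, or using the exact method when it is cheaper, gives $O(Tm\min\{T,\varepsilon^{-2}\})$ calls for $\varepsilon\le1$. This accuracy suits a step of length $\Delta$ at every action, where $\Delta$ is the clipping radius of VG-UCT. Moving along $\hat g_t$ loses at most $2\varepsilon T\Delta$ of the best first-order gain $\Delta\sum_t\|g_t\|$.

### Uniform Accuracy

A mean-square guarantee allows large errors at a few nodes. To exclude them, we carry an approximation of $\lambda_t$ forward, test it at each step, and correct it when it fails.

The test rests on one inequality. For $\tau\le t$, let $\Phi_{t,\tau}=A_{t-1}\cdots A_\tau$, with $\Phi_{t,t}=I$. Since $\lambda_\tau=\Phi_{t,\tau}^\top\lambda_t$,
$$\|\lambda_t-\Phi_{t,\tau}\lambda_\tau\|^2=\|\lambda_t\|^2-2\|\lambda_\tau\|^2+\|\Phi_{t,\tau}\lambda_\tau\|^2\le\|\lambda_t\|^2-\|\lambda_\tau\|^2.\tag{2}$$
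Thus $\lambda_t$ nearly follows the forward dynamics while its norm is nearly constant. The sequence $\|\lambda_t\|^2$ is nondecreasing and lies in $[0,1]$. It can therefore be split at $O(\varepsilon^{-2})$ *restart times* so that
$$\|\lambda_t\|^2-\|\lambda_{\tau(t)}\|^2\le\varepsilon^2\qquad(1\le t\le T),\tag{3}$$
where $\tau(t)$ is the last restart time not after $t$.

> **Algorithm 2** Test and correct
>
> 1. Obtain every $B_t$. Find restart times satisfying Eq. (3) by noisy binary search.
> 2. Set $k=\lceil C(m+\varepsilon^{-4}\log T)\rceil$ for a large constant $C$. From each restart time $\tau$, roll out $2k$ independent vectors $z\sim\mathcal N(0,I)$.
> 3. For each $t$, with $\tau=\tau(t+1)$, average $\langle\lambda_\tau,z\rangle B_t^\top\Phi_{t+1,\tau}z$ over each half of these vectors. Call the averages $\tilde g_t$ and $\tilde g_t'$.
> 4. Set $y=0$. For $t=0,\dots,T-1$:
>    - Set $y\leftarrow A_ty$ and $v=B_t^\top y$.
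>    - If $\langle v-\tilde g_t,\,v-\tilde g_t'\rangle\le9\varepsilon^2$, output $\hat g_t=v$.
>    - Otherwise make a *correction*: compute and output $g_t$ exactly, and set $y\leftarrow y+B_t(g_t-v)$. Abort after more than $\varepsilon^{-2}$ corrections.

**Theorem 2.** *For $T\ge2$ and $0<\varepsilon\le1$, a randomized algorithm achieves uniform $\varepsilon$-accuracy with $O\big(T(m\varepsilon^{-2}+\varepsilon^{-6}\log T)\big)$ calls.*

*Proof.* See Appendix B. □

## 4 Lower Bounds

### Illustrative Example

We first show that the scheme of VG-UCT is optimal in order among deterministic, uniformly accurate methods. The example stores the early actions in the state and lets one poorly examined step decide which of them matter.

**Theorem 3.** *Every deterministic algorithm that is uniformly $\frac12$-accurate on all instances has cost at least $\lfloor T/2\rfloor^2m/2$.*

*Proof.* Let $h=\lfloor T/2\rfloor$ and take the state space $\mathbb R^{hm}\oplus\mathbb R^{h^2m}$. Set $A_t=I$ and $c=0$. For $t<h$, let $B_t$ write the action into the $t$-th block of $\mathbb R^{hm}$. Set the other $B_t$ to zero.

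Suppose the algorithm makes fewer than $h^2m/2$ calls. Some step $\tau\ge h$ receives fewer than $hm/2$ of them. The vectors of $\mathbb R^{hm}$ orthogonal to the states submitted at $\tau$ form a subspace of dimension above $hm/2$. Its projection matrix has a diagonal entry above $1/2$, so it contains a unit vector $v$ with a coordinate above $1/\sqrt2$.

Choose a unit vector $f\in\mathbb R^{h^2m}$ orthogonal to every submitted state. Replace $A_\tau$ by the reflection exchanging $v$ and $f$, and replace $c$ by $\pm f$. No answer changes, but now $g_{0:h-1}=\pm v$. The output has error above $1/\sqrt2$ on one of these two instances. □

### Mean-Square Accuracy

Randomization cannot improve the order of the cost obtained from Theorem 1.

**Theorem 4.** *For $T\ge24$ and $0<\varepsilon\le1/20$, every randomized algorithm that is $\varepsilon$-accurate in mean square has cost $\Omega(Tm\min\{T,\varepsilon^{-2}\})$.*

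*Proof.* See Appendix C. □

### Uniform Accuracy

Algorithm 2 runs order $\varepsilon^{-2}$ binary searches. Each compares values of $\|\lambda_t\|^2$ to precision $\varepsilon^2$, using order $\varepsilon^{-4}\log T$ rollouts. Our main theorem shows that the product of these factors is necessary.

**Theorem 5.** *There is an absolute constant $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, $T\ge\varepsilon^{-1000}$ and $m\ge1$, every randomized, uniformly $\varepsilon$-accurate algorithm has cost*
$$\Omega\Big(T\Big(\frac m{\varepsilon^2}+\frac{\log T}{\varepsilon^6}\Big)\Big).$$

*Proof.* See Appendix D. □

In the hard instance, $\|\lambda_t\|^2$ rises by order $\varepsilon^2$ at each of order $\varepsilon^{-2}$ hidden places. One of these rises comes with an action whose gradient exceeds $3\varepsilon$. We show that an algorithm is unlikely to notice this action unless it has roughly located that rise. In effect, a rollout supplies only $O(\varepsilon^4)$ information about the locations, while their entropy is of order $\varepsilon^{-2}\log T$.

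An algorithm need not use complete rollouts, and could spend its whole budget on a few steps. Lemma 4 handles this with a general construction that makes each useful product with a given contraction cost many simulator calls.

## 5 Conclusion

We gave matching bounds on the cost of black-box value gradients for non-expansive dynamics. The quadratic cost of VG-UCT is necessary for deterministic uniform accuracy. At fixed accuracy, the optimal cost is linear in $T$ for mean-square error. With randomization and fixed $m$, it is of order $T\log T$ for uniform error.

The randomized uniform complexity remains open when $m$ is small and $T$ is a moderate power of $1/\varepsilon$. Other directions are noisy finite differences and the reuse of calls across the trajectories of a search tree. Our results concern one trajectory, and we have not tested the algorithms inside a planner.

## Appendix A Running Rewards

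Let $T\ge2$ and rescale so that $L_a=1$ and $L_r=1/T$. The direct derivatives $\partial r/\partial a_t$ cost $Tm$ calls in total. Let $c_t$ be the state gradient of the reward at time $t$. It remains to estimate $B_t^\top v^s_{t+1}$, where $v^s_T=c_T$ and $v^s_t=c_t+A_t^\top v^s_{t+1}$.

Put $\kappa=1-1/T$ and add one state coordinate:
$$\tilde A_t(x,y)=(\kappa A_tx,\ \kappa y+\langle c_t,x\rangle),\qquad\tilde B_tu=(B_tu,0),\qquad\tilde c=(c_T,\kappa).$$
All three have norm at most one, and each call to the new instance needs one original call. Backward induction gives $\tilde\lambda_t=\kappa^{T-t}(v^s_t,\kappa)$. Hence $\tilde g_t=\kappa^{T-t-1}B_t^\top v^s_{t+1}$, and the known factor is at least $1/e$. This transfers the upper bounds.

Conversely, take an instance of horizon $h=\lfloor T/2\rfloor$. Append steps with $A_t=I$ and $B_t=0$, and pay $\langle c,s_t\rangle/T$ at each time $t\ge h$. This multiplies its gradients by a known factor in $[1/2,1]$, which transfers the lower bounds.

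## Appendix B Proof of Theorem 2

We use the following case of Theorem 1.1 of Gretta and Price (2023). Suppose $r$ coins have nondecreasing biases that cross $1/2$, and let $0<\eta<1/4$ and $0<\delta<1/2$. Then $O(\eta^{-2}\log(r/\delta))$ flips find, with probability at least $1-\delta$, two adjacent coins whose interval of biases meets $(\frac12-\eta,\frac12+\eta)$.

Any other target $q\in(0,1)$ reduces to this case, at the price of halving $\eta$. It suffices to replace each flip, with probability $1/2$, by a flip of bias $1-q$.

**Lemma 1.** *Let $\varepsilon\le1$ and $T\ge\max\{2,\varepsilon^{-2}\}$. With probability at least $0.9$, $O(\varepsilon^{-6}\log T)$ rollouts find $O(\varepsilon^{-2})$ restart times satisfying Eq. (3).*

*Proof.* To flip coin $t$, roll out $z\sim\mathcal N(0,I)$ from time $t$, draw $\zeta\sim\mathcal N(0,1)$, and report whether $|\langle\lambda_t,z\rangle+\zeta|>1$. The bias is $p_t=h(\|\lambda_t\|^2)$, where $h(x)=\Pr(|\mathcal N(0,1+x)|>1)$. Differentiation gives $h'\ge0.08$ on $[0,1]$. Add dummy coins with $p_0=0$ and $p_{T+1}=1$.

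Let $\eta=\varepsilon^2/40$. For each multiple $q$ of $\eta$ in $(0,1)$, find $i$ such that $[p_i,p_{i+1}]$ meets $(q-\eta,q+\eta)$, with failure probability $\eta/10$. The restart times are $1$ and the resulting values $i+1\le T$. Since $\log(T/\eta)=O(\log T)$, the cost is as stated.

Suppose all searches succeed and $p_t-p_{\tau(t)}>3\eta$. Some target then satisfies $p_{\tau(t)}<q-\eta$ and $q+\eta<p_t$. Its search returns $i$ with $\tau(t)<i+1\le t$, contradicting the definition of $\tau(t)$. So the left side of Eq. (3) is at most $3\eta/0.08\le\varepsilon^2$. □

*Proof of Theorem 2.* It suffices to obtain error $6\varepsilon$. If $T<\varepsilon^{-2}$, the exact method is within the budget. Otherwise, run Algorithm 2 and condition on restart times satisfying Eq. (3).

Both $\tilde g_t$ and $\tilde g_t'$ have mean $\bar g_t=B_t^\top\Phi_{t+1,\tau}\lambda_\tau$, where $\tau=\tau(t+1)$. By Eq. (2), $\|\bar g_t-g_t\|\le\varepsilon$. The deviations $\chi_t=\tilde g_t-\bar g_t$ and $\chi_t'=\tilde g_t'-\bar g_t$ are independent.

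Along a fixed unit vector $u$, each sample is a product of two centered Gaussians of variance at most one. Bernstein's inequality gives an absolute constant $c_1>0$ such that
$$\Pr(|\langle u,\chi_t\rangle|>s)\le2e^{-c_1ks^2}\qquad(0<s\le1),\tag{4}$$
and likewise for $\chi_t'$.

The vector $e=v-\bar g_t$ at step $t$ is determined by the set of earlier corrections. It therefore lies in a fixed set of at most $(T+1)^{1/\varepsilon^2}$ candidates. For large $C$, with probability at least $0.9$, all steps and candidates satisfy
$$\|\chi_t\|\le1,\qquad|\langle\chi_t,\chi_t'\rangle|\le\varepsilon^2,\qquad\max\{|\langle e,\chi_t\rangle|,|\langle e,\chi_t'\rangle|\}\le\varepsilon\|e\|.$$
These follow from Eq. (4) and union bounds. For the first, use $s=1/2$ on a $\frac12$-net of the sphere with at most $5^m$ points. For the second, use $s=\varepsilon^2$ conditionally on $\chi_t$. For the third, use $s=\varepsilon$.

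On this event, the test statistic $\langle e-\chi_t,e-\chi_t'\rangle$ is within $2\varepsilon\|e\|+\varepsilon^2$ of $\|e\|^2$. If the test passes, then $\|e\|\le(1+\sqrt{11})\varepsilon$, so $\|v-g_t\|\le6\varepsilon$. If it fails, then $\|e\|>2\varepsilon$, so $\|v-g_t\|>\varepsilon$.

It remains to count corrections. Let $\psi=2\langle y,\lambda\rangle-\|y\|^2$, where $\lambda$ is the vector of Eq. (1) at the current time of $y$. Initially $\psi=0$, and always $\psi\le\|\lambda\|^2\le1$. Propagation preserves $\langle y,\lambda\rangle$ and does not increase $\|y\|$, so it does not decrease $\psi$. A correction raises $\psi$ by
$$2\|g_t-v\|^2-\|B_t(g_t-v)\|^2>\varepsilon^2.$$
Hence the algorithm does not abort, and it succeeds with probability at least $0.8$.

The searches cost $O(T\varepsilon^{-6}\log T)$ calls, the averages $O(Tk\varepsilon^{-2})$, and all other operations $O(Tm\varepsilon^{-2})$. □

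## Appendix C Proof of Theorem 4

Let $\ell=\min\{\lfloor T/2\rfloor,\lfloor1/(32\varepsilon^2)\rfloor\}\ge12$ and $n=\ell m$. Form $b=\lfloor T/(2\ell)\rfloor\ge T/(4\ell)$ blocks of $2\ell$ steps.

In the first half of a block, $A_t=I$ and the matrices $B_t$ together form the identity of $\mathbb R^n$. In the second half, $B_t=0$ and the $A_t$ are independent Haar orthogonal matrices. Leftover steps have $A_t=I$ and $B_t=0$. Let $c$ be a fixed unit vector.

Call a block *solved* if its concatenated gradient is estimated within $1/2$. An accurate estimate leaves at most $4T\varepsilon^2\le b/2$ blocks unsolved. Averaged over blocks, the probability of being solved is thus at least $1/3$.

Fix a block and a step $\tau$ in its second half, and reveal all matrices except $A_\tau$. The block's gradient is a known rotation of the unit vector $\lambda_\tau=A_\tau^\top\lambda_{\tau+1}$. Solving the block gives a line onto which $\lambda_\tau$ has squared projection at least $3/4$. Regard this line as one more call at step $\tau$.

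Let $r=\lfloor n/12\rfloor\ge n/24$. Orthonormalize the states submitted at $\tau$, and truncate or pad the list to length $r$. The image of each new vector is uniform on the unit sphere orthogonal to the earlier images. The images therefore form a uniform $r$-frame, and the squared projection of $\lambda_\tau$ on the span of the list has mean $r/n\le1/12$.

If $N_\tau$ is the number of actual calls at $\tau$, Markov's inequality gives
$$\Pr(\text{solved})\le\Pr(N_\tau\ge r)+\frac19\le\frac{\mathbb EN_\tau}{r}+\frac19.$$
Summing over the $b\ell$ choices of $\tau$, the cost is at least $\frac29b\ell r\ge T\ell m/432$. □

## Appendix D Proof of Theorem 5

Uniform accuracy implies mean-square accuracy, so Theorem 4 gives the term $Tm\varepsilon^{-2}$. For the other term we use only the first action coordinate. State spaces may have different dimensions at different times, since they can be padded with zeros.

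### D.1 Reduction to a Short Chain

**Definition 1.** *A coordinate-free algorithm receives independent standard Gaussian vectors, called probes, in each state space. At time $t$ it holds these probes and the answers to its calls at step $t-1$. It sees only the inner products of vectors held at the same time and the answers to terminal calls. Each state it submits must be a linear combination of vectors held at that time.*

**Lemma 2.** *Rotate the state spaces of an instance by independent Haar matrices $U_t$. An algorithm making at most $p$ calls to the rotated instance can be simulated exactly by a coordinate-free algorithm with $p$ probes per space on the unrotated instance. The runs can be coupled so that their calls correspond under the $U_t$.*

*Proof.* Sample each $U_t$ gradually, keeping it defined on a subspace $E_t$ of the span of the held vectors. Given the past, the rest of $U_t$ is a uniform isometry from $E_t^\perp$ to $(U_tE_t)^\perp$.

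If a submitted state has a component outside $U_tE_t$, its preimage must have a uniform direction in $E_t^\perp$. Use the direction of the next unused probe projected on $E_t^\perp$. That probe has not yet affected the run, so this direction has the right conditional law.

If an answer has a component outside $E_t$, assign to it an image of the same length, with uniform direction in $(U_tE_t)^\perp$. Both operations need only inner products. At the end, complete each $U_t$ uniformly. □

**Lemma 3.** *Let $W$ be the Gram matrix of $r$ independent standard Gaussian vectors in $\mathbb R^D$, with $D>r+3$. For a fixed symmetric matrix $M$ with nuclear norm $\|M\|_*$,*
$$\mathrm{TV}(W,\,W+M)\le\|M\|_*/\sqrt{D-r-3}.$$

*Proof.* The density $\phi(W)\propto\det(W)^{(D-r-1)/2}e^{-\operatorname{tr}W/2}$, extended by zero outside the positive definite cone, is continuously differentiable. For a unit vector $v$, its derivative in direction $vv^\top$ is
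$$\tfrac12\phi(W)\big((D-r-1)\,v^\top W^{-1}v-1\big).$$
Since $1/(v^\top W^{-1}v)\sim\chi^2_{D-r+1}$, the bracket has mean zero and variance $2/(D-r-3)$. A shift by $s\,vv^\top$ therefore changes $\phi$ by at most $|s|/\sqrt{D-r-3}$ in $L^1$. Apply this to each term of the spectral decomposition of $M$. □

**Definition 2.** *A chain consists of linear maps $F_1,\dots,F_L:\mathbb R^d\to\mathbb R^d$ and $F_{L+1}=f^\top:\mathbb R^d\to\mathbb R$, each of norm at most one. Set $\mu_{L+1}=f$ and $\mu_j=F_j^\top\mu_{j+1}$. A query returns $F_jx$ for chosen $j$ and $x$. It is final if $j=L+1$.*

**Lemma 4.** *Let $T\ge8(L+1)(d+1)$, and suppose that $Q$ calls suffice for uniform $\varepsilon$-accuracy at horizon $T$. Let $k\ge640Q/T$ be an integer. Then some algorithm uses at most $k$ final queries and $Lk$ other queries and, on every chain, estimates all coordinates of all $\mu_j$ within $\varepsilon$ with probability at least $3/5$.*

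*Proof.* **The instance.** Let $\mathcal P_1=\mathbb R^d$. For $j\le L+1$, define an isometry $W_j$ from $\mathcal P_j$ into a larger space $\mathcal P_{j+1}$ by
$$W_j(x,x')=\big(F_jx,\ O_j(I-F_j^\top F_j)^{1/2}x,\ x'\big).$$
Here $x\in\mathbb R^d$ is the first block of $\mathcal P_j$, $x'$ is the remainder, and the $O_j$ are independent Haar matrices.

One query to $F_j$ suffices to evaluate $W_j$ on a vector. Indeed, the middle components have known inner products $\langle x,\tilde x\rangle-\langle F_jx,F_j\tilde x\rangle$, so $O_j$ can be sampled gradually.

Call a step *idle* if $A_t=I$ and $B_t=0$. Epoch $j=1,\dots,L+1$ starts in the space $\mathcal P_j\oplus\mathbb R^D$, with $D$ chosen below. It consists of:

1. $d$ steps with $A_t=I$, the $i$-th of which adds the action to coordinate $i$ of the first block;
2. $\ell_j$ idle steps;
3. a *link step*, with $A_t=W_j\oplus I$ and $B_t=0$;
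4. $\ell_j$ more idle steps.

Take $\ell_j=\lfloor T/(8L)\rfloor$ for $j\le L$ and $\ell_{L+1}=\lfloor T/8\rfloor$. Prepend idle steps to reach horizon $T$. Let $c$ read the first coordinate of $\mathcal P_{L+2}$. The gradients of the first $d$ steps of epoch $j$ are then the coordinates of $\mu_j$.

Rotate all state spaces at random. By Lemma 2, we obtain an equally accurate coordinate-free algorithm with $Q$ probes per space. We must supply its inner products using few queries to the chain.

**The cuts.** In each of the two idle stretches of each epoch, choose one uniformly random step, called a *cut*. A probe is a *left probe* of epoch $j$ if its space lies between the first cut and the link step. It is a *right probe* if its space lies between the link step and the second cut.

Write vectors as $v=(v_{\mathcal P},v_D)$. We sample the $\mathcal P$-parts of all probes explicitly. Define a symmetric matrix indexed by probes by $\Gamma_{zz'}=\langle z_D,z_D'\rangle$, with one exception. For a left probe $z$ and a right probe $z'$ of the same epoch $j$, set
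$$\Gamma_{zz'}=\langle z_D,z'_D\rangle+\langle W_jz_{\mathcal P},z'_{\mathcal P}\rangle.$$
Suppose for now that $\Gamma$ is given.

Each held vector $v$ is a known linear combination of propagated probes and action inputs. Let $\alpha$ be its vector of probe coefficients. Let $l_j$ and $r_j$ be the sums of $\alpha_zz_{\mathcal P}$ over the left and right probes of epoch $j$, respectively. Use primes for a second vector held at the same time. Then
$$\langle v,v'\rangle=\alpha^\top\Gamma\alpha'+\langle v_{\mathcal P},v'_{\mathcal P}\rangle-\sum_j\big(\langle W_jl_j,r_j'\rangle+\langle r_j,W_jl_j'\rangle\big).\tag{5}$$

We evaluate $W_j$ once per call at a cut of epoch $j$. At the first cut we evaluate it on $v_{\mathcal P}$, and at the second cut on $l_j$. By linearity and induction over the calls, this determines Eq. (5) in both of the following cases.

- *Between link step $j$ and its second cut*, we have $v_{\mathcal P}=W_j(y+l_j)+r_j$. Here $y$ is a combination of the $\mathcal P$-parts that passed the first cut, so $y$ and $W_jy$ are known. Since $W_j$ is an isometry, the only unknown terms in $\langle v_{\mathcal P},v'_{\mathcal P}\rangle$ are $\langle W_jl_j,r_j'\rangle$ and $\langle r_j,W_jl_j'\rangle$. They cancel in Eq. (5).
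- *At all other times*, $v_{\mathcal P}$ is known. In particular, terminal calls can be answered.

In both cases, $W_il_i$ is known for each epoch $i$ whose second cut has been passed. Also, $r_i=0$ for each epoch whose link step lies ahead.

The cuts are independent of the simulated run. The expected numbers of final and other queries are therefore at most $16Q/T$ and $16LQ/T$. By Markov's inequality, each budget in the statement is exceeded with probability at most $1/40$. We stop if this would happen.

**Removing $\Gamma$.** The matrix $\Gamma$ is a Gaussian Gram matrix plus an independent shift. The entries of the shift are bounded by $\|z_{\mathcal P}\|\|z'_{\mathcal P}\|$. Its expected nuclear norm is thus bounded independently of $D$ and of the chain.

Use an unshifted Gram matrix instead, and stop if the simulation becomes inconsistent. By Lemma 3, for large $D$ this changes every probability by at most $1/100$. The success probability is at least $\frac23-\frac1{20}-\frac1{100}>\frac35$. □

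### D.2 Adaptive Gaussian Measurements

**Lemma 5.** *Let $\Sigma\succeq I/2$ and $\|\Sigma'-\Sigma\|\le\sigma\le1/4$. Consider $k$ adaptive linear measurements of a centered Gaussian vector. The laws of the outcomes under the two covariances satisfy $\mathrm{KL}(\mathbb P_{\Sigma'}\|\mathbb P_\Sigma)\le6\sigma^2k$.*

*Proof.* After a change of variables, $\Sigma=I$ and $\|\Sigma'-I\|\le\kappa:=2\sigma\le1/2$. We may assume that the measurement vectors $u_1,\dots,u_k$ are orthonormal. Under $\Sigma$, the outcomes $y_i$ are independent standard Gaussians.

Under $\Sigma'$, let $v_i$ and $C_i$ be the posterior mean and covariance on the orthogonal complement of $u_{1:i}$. The matrix $C_i$ is a Schur complement of $\Sigma'$, so its eigenvalues lie in $[1-\kappa,1+\kappa]$. Given the past, $y_i$ has mean $m_i=\langle u_i,v_{i-1}\rangle$ and variance $s_i^2=u_i^\top C_{i-1}u_i$. Gaussian conditioning gives
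$$v_i=v_{i-1}-m_iu_i+\frac{y_i-m_i}{s_i^2}\big(C_{i-1}u_i-s_i^2u_i\big).$$
The last term has conditional mean zero and second moment at most $\kappa^2/s_i^2\le2\kappa^2$. Thus
$$\mathbb E\|v_i\|^2\le\mathbb E\|v_{i-1}\|^2-\mathbb Em_i^2+2\kappa^2.$$
Since $v_0=0$, we obtain $\sum_i\mathbb Em_i^2\le2\kappa^2k$. By the chain rule and the bound $x-\ln(1+x)\le x^2$ for $|x|\le1/2$,
$$\mathrm{KL}=\frac12\sum_i\mathbb E\big[m_i^2+s_i^2-1-\ln s_i^2\big]\le\frac32\kappa^2k=6\sigma^2k.\qquad□$$

### D.3 The Hard Chain

Set
$$K=\lfloor T^{1/20}\rfloor,\qquad J=\lfloor(100\varepsilon)^{-2}\rfloor,\qquad\theta=J^{-1/2},\qquad k=\Big\lfloor\frac{J^3\ln K}{200}\Big\rfloor,$$
$$L=JK,\qquad N=K^{15},\qquad d=2(L+1)N,\qquad p=(L+1)k,\qquad P=(L+1)p,\qquad\delta=K^{-3}.$$
Asymptotic notation below refers to $\varepsilon\to0$, uniformly in $T\ge\varepsilon^{-1000}$. For small $\varepsilon$,
$$8\le J\le K^{1/20},\qquad 1\le k\le K^{1/5},\qquad L<p\le K^2,\qquad P\le K^3,\qquad T\ge8(L+1)(d+1).$$

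**The null model.** Write $\mathbb R^d=(\mathbb R^N)^{L+1}\oplus V$, with $\dim V=d/2$. A vector $(x_0,\dots,x_L;\eta)$ has *groups* $x_l$ and a $V$-part $\eta$.

Split $\{1,\dots,L\}$ into $J$ consecutive blocks of size $K$. Choose $S_b$ uniformly in block $b$, independently for each $b$, and let $S=\{S_1,\dots,S_J\}$. Let $\Xi_j\in\mathbb R^{N\times d/2}$ and $\gamma_l\in\mathbb R^N$ have independent standard Gaussian entries. Define
$$\bar F_j(x_0,\dots,x_L;\eta)=\Big(x_0,\dots,x_{j-1},\frac{\Xi_j\eta}{4\sqrt d},0,\dots,0;\,0\Big),$$
$$\langle\bar f,(x_0,\dots,x_L;\eta)\rangle=\frac1{3\sqrt N}\Big(\langle\gamma_0,x_0\rangle+\theta\sum_{l\in S}\langle\gamma_l,x_l\rangle\Big).$$
With independent Haar matrices $U_j$, set $F_j=U_{j+1}\bar F_jU_j^\top$ and $f=U_{L+1}\bar f$.

Also draw a uniform block $b$ and a uniform coordinate $i^*\le d$, and put $j^*=S_b$. In the null model, $b$ and $i^*$ have no effect on the maps.

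**The planted model.** Let $\nu$ be the $V$-part of $U_{j^*}^\top e_{i^*}$. Make the single replacement
$$\Xi_{j^*}\ \longrightarrow\ \Xi_{j^*}+\sqrt{d/N}\,\gamma_{j^*}\nu^\top.$$

**Lemma 6.** *With probability $1-o(1)$, the planted maps form a chain, and coordinate $i^*$ of $\mu_{j^*}$ exceeds $3\varepsilon$.*

*Proof.* By standard Gaussian concentration, the following hold with probability $1-o(1)$. All unmodified $\Xi_j$ have norm at most $2\sqrt d$, all $\|\gamma_l\|^2$ are $(1+o(1))N$, and $\|\nu\|^2=\frac12+o(1)$. The maps of both models then have norm at most one.

Planting changes coordinate $i^*$ of $\mu_{j^*}$ by
$$\frac{\theta\|\gamma_{j^*}\|^2\|\nu\|^2}{12N}=(1+o(1))\frac\theta{24}\ge4\varepsilon.$$
Before planting, $\mu_{j^*}$ is independent of $i^*$. When its norm is at most one, at most $\varepsilon^{-2}=o(d)$ of its coordinates have magnitude $\varepsilon$ or more. □

Now fix an algorithm with at most $k$ final queries and $Lk$ other queries. We describe its run in the null model through Lemma 2, with $p$ probes in the input space of each $\bar F_j$ and of $\bar f^\top$. We number these spaces $1,\dots,L+1$.

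Propagate all $P$ probes to the last space. Let the columns of $X_l\in\mathbb R^{N\times P}$ be their $l$-th groups divided by $\sqrt N$. Let the columns of $Y_j\in\mathbb R^{d/2\times p}$ be the $V$-parts of the probes of space $j$.

Let $D_l$ be the diagonal matrix whose entry for a probe of space $j$ is $1$, $1/32$ or $0$, according as $j>l$, $j=l$ or $j<l$. Define the event
$$\mathcal E:\qquad\|X_l^\top X_l-D_l\|\le\delta\ \text{ for all }l,\qquad\Big\|\frac{Y_j^\top Y_j}{16d}-\frac I{32}\Big\|\le\delta\ \text{ for all }j.$$
Every entry of these differences has mean zero and variance $O(1/N)$. Markov's inequality for the squared Frobenius norms gives
$$\Pr(\mathcal E^c)=O\big(LP^2/(N\delta^2)\big)=O(1/K).$$

Stack $\gamma_0$ and the $\gamma_l$ with $l\in S$ into a standard Gaussian vector $w$. Stack $X_0$ and the $\theta X_l$ with $l\in S$ into a matrix $X$. Every final query is a combination of propagated probes, with coefficients $\alpha\in\mathbb R^P$ known to the coordinate-free algorithm. Its answer is $\frac13\langle X\alpha,w\rangle$.

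Let $H$ be the orthogonal projection onto the span of these coefficient vectors. Let $\omega_j$ be the sum of the diagonal entries of $H$ over the probes of space $j$. Call $j$ *heavy* if $\omega_j>k/\sqrt K$. Since $\sum_j\omega_j\le k$, at most $\sqrt K$ indices are heavy.

**Lemma 7.** *In the null model, $j^*$ is heavy with probability at most $0.24+o(1)$.*

*Proof.* Condition on the probes, the $\Xi_j$, and the coins of the coordinate-free algorithm. These are independent of $S$ and the $\gamma_l$. Assume that $\mathcal E$ holds.

The algorithm now makes at most $k$ adaptive measurements of $X^\top w$, whose covariance given $S$ is $\Sigma_S=X^\top X$. This matrix is within $2\delta$ of $I+\theta^2\sum_{l\in S}D_l$.

For a probe of space $j$, the entry of $\sum_{l\in S}D_l$ depends only on the element of $S$ in the block containing $j$. For $j=L+1$ it is constant. Each entry therefore varies by at most one as $S$ varies. Consequently,
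$$\Sigma_S\succeq I/2,\qquad\|\Sigma_S-\Sigma_{S'}\|\le\theta^2+4\delta\le2/J.\tag{6}$$

Apply Lemma 5 with any fixed $S'$ as the reference. The mutual information between $S$ and the answers is at most $24k/J^2$. The $S_b$ are independent, so the information $I_b$ about $S_b$, averaged over $b$, is at most $24k/J^3\le0.12\ln K$.

An independent copy of $S_b$ is heavy with probability at most $K^{-1/2}$. Data processing for this event gives
$$\Pr(S_b\text{ is heavy})\cdot\tfrac12\ln K-\ln2\le I_b.$$
Average over $b$ and add $\Pr(\mathcal E^c)$. □

**Lemma 8.** *The joint laws of $(j^*,i^*)$ and the algorithm's output in the two models have total variation distance at most $0.24+o(1)$.*

*Proof.* **The likelihood ratio.** Condition on the rotations, $S$, $b$, $i^*$, the original algorithm's coins, and the $\Xi_j$ with $j\ne j^*$. These have the same law in both models. We do not condition on the probes here.

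Orthonormalize, in order, the unrotated $V$-parts of the queries to $F_{j^*}$, obtaining $\eta_1,\eta_2,\dots$. Let $h_i$ be the image of $\eta_i$ under $\Xi_{j^*}$, or under its replacement in the planted model. The *record* consists of the $h_i$ and the final answers. It determines the run.

Put $t_i=\sqrt d\,\langle\nu,\eta_i\rangle$ and $y=\sum_it_ih_i/\sqrt N$. Given $w$ and the past, $h_i$ has law $\mathcal N(0,I)$ in the null model and $\mathcal N(t_i\gamma_{j^*}/\sqrt N,I)$ in the planted model. The likelihood ratio of the record is therefore
$$\Lambda=\mathbb E_{\rm null}\Big[\exp\Big(\langle y,\gamma_{j^*}\rangle-\frac{\|t\|^2\|\gamma_{j^*}\|^2}{2N}\Big)\ \Big|\ \text{record}\Big].$$

The final answers are adaptive linear measurements of $w$. Let $\Pi$ project onto the span of the measurement vectors. In the null model, $\mathbb E\|\Pi w\|^2\le k$, and the conditional law of $w$ given the record is $\mathcal N(\Pi w,I-\Pi)$.

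Let $\hat y$ equal $y$ in the position of $\gamma_{j^*}$ and zero elsewhere. Completing the square gives
$$\Lambda=\exp\Big(\langle\hat y,\Pi w\rangle+\tfrac12\|(I-\Pi)\hat y\|^2\Big)\ \mathbb E\exp\Big(-\frac{\|t\|^2\|\gamma'\|^2}{2N}\Big).$$
Here $\gamma'$ is the corresponding block of a Gaussian vector with mean $\Pi w+(I-\Pi)\hat y$ and covariance $I-\Pi$. In particular, $\mathbb E\|\gamma'\|^2\le N+\|\Pi w\|^2+\|y\|^2$. By Jensen's inequality,
$$-\ln\Lambda\le\|\Pi\hat y\|\|\Pi w\|+\frac{\|\Pi\hat y\|^2}2+\frac{\big|\|y\|^2-\|t\|^2\big|}2+\frac{\|t\|^2\big(\|\Pi w\|^2+\|y\|^2\big)}{2N}.\tag{7}$$

**Bounding Eq. (7).** Return to the null model coupled with its probes, and assume that $\mathcal E$ holds. Let $\bar\nu$ be the projection of $\nu$ onto the span of the $\eta_i$. Outputs of the maps $\bar F_j$ have zero $V$-part, so this span lies in the column space of $Y=Y_{j^*}$.

Write $\bar\nu=Y\beta/(4d)$, and extend $\beta$ by zeros to $\mathbb R^P$ when needed. Then
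$$y=X_{j^*}\beta,\qquad\|t\|^2=\beta^\top\frac{Y^\top Y}{16d}\beta.$$
Both $\|y\|^2$ and $\|t\|^2$ are thus within $\delta\|\beta\|^2$ of $\|\beta\|^2/32$.

The range of $\Pi$ is the range of $XH$. By Eq. (6), $\|X\alpha\|\ge\|\alpha\|/\sqrt2$ for all $\alpha$. Using $D_{j^*}\beta=\beta/32$, we obtain
$$\|\Pi\hat y\|\le\sqrt2\,\|HX^\top\hat y\|=\sqrt2\,\theta\,\|HX_{j^*}^\top X_{j^*}\beta\|\le\|H\beta\|+\delta\|\beta\|.$$

In the null model, $i^*$ is independent of everything else. Averaging over it alone gives $\mathbb E_{i^*}\nu\nu^\top=I/d$, and so $\mathbb E_{i^*}\bar\nu\bar\nu^\top\preceq I/d$. On the coordinates of space $j^*$, it follows that
$$\mathbb E_{i^*}\beta\beta^\top\preceq16d\,(Y^\top Y)^{-1}\preceq64I.$$
Hence
$$\mathbb E_{i^*}\|\beta\|^2\le64p,\qquad\mathbb E_{i^*}\|\Pi\hat y\|^2\le128(\omega_{j^*}+\delta^2p).$$

Restrict to the event that $\mathcal E$ holds and $j^*$ is not heavy. This event does not depend on $i^*$. By Markov's inequality, on this event the four terms of Eq. (7) are, in probability,
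$$O(kK^{-1/4}),\qquad O(kK^{-1/2}),\qquad O(\delta p),\qquad O(p^2/N).$$
All four tend to zero. By Lemma 7, $\Lambda\ge1-o(1)$ outside an event of null probability $0.24+o(1)$. The total variation distance is at most $\mathbb E_{\rm null}(1-\Lambda)_+\le0.24+o(1)$. □

*Proof of Theorem 5.* Suppose that $Q\le Tk/640$ calls suffice, and take the chain algorithm of Lemma 4. Let $\mathcal A$ be the event that its estimate of $\mu_{j^*}$ has at most $\varepsilon^{-2}$ coordinates above $2\varepsilon$, and that $i^*$ is one of them.

When the conclusions of Lemma 6 hold, an accurate estimate implies $\mathcal A$, because $\|\mu_{j^*}\|\le1$. Thus $\mathcal A$ has probability at least $0.6-o(1)$ in the planted model. In the null model, $i^*$ is independent of $j^*$ and the output, so $\mathcal A$ has probability at most $1/(\varepsilon^2d)=o(1)$.

For small $\varepsilon$, this contradicts Lemma 8. Therefore
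$$Q>Tk/640=\Omega(T\varepsilon^{-6}\log T).$$
Together with Theorem 4, this proves the theorem. □
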